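\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\succeqB}{\succeq_{\!B}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\mass}{\mathsf m}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{\vspace{-1.5em}\textbf{Large-Sample Blackwell Dominance Is Undecidable}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
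\vspace{-1.2em}

\begin{abstract}
We prove that Blackwell dominance in large samples is undecidable for finite
experiments. For a fixed number of states and a bounded number of signals, no
algorithm determines from the strictly positive rational probabilities of $P$
and $Q$ whether $P^{\otimes n}$ dominates $Q^{\otimes n}$ for all large $n$.
This remains so for generic pairs that strictly satisfy all the many-state
conditions conjectured to be sufficient by Mu, Pomatto, Strack, and Tamuz.
Hence no computable fourth condition repairs their conjecture, and the sample
size at which dominance begins has no computable bound. The proof starts from
the equality face in Liu's counterexample. On that face, dominance is made
equivalent to the existence of an integer solution of one inequality between a
linear term and a sum of exponentials. Baker's theorem then reduces Hilbert's
tenth problem to that inequality.
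\end{abstract}

\section{Introduction}

An experiment $P$ Blackwell dominates an experiment $Q$, written
$P\succeqB Q$, when a single stochastic kernel $K$ converts the signals of $P$
into those of $Q$:
\begin{equation}
Q_i(y)=\sum_xP_i(x)K(x,y)\qquad\text{in each state }i.
\label{eq:garbling}
\end{equation}
For finite experiments this is a linear program. Blackwell (1951) asked what
happens to the comparison under repetition. Following Azrieli (2014) and Mu,
Pomatto, Strack, and Tamuz (2021), we say that $P$ \emph{dominates $Q$ in large
samples} if $P^{\otimes n}\succeqB Q^{\otimes n}$ for all sufficiently large
$n$. A monitor holding a long record from $P$ can then imitate any policy that
uses an equally long record from $Q$.

With two states, Mu et al.\ characterize this order for generic pairs by
R\'enyi divergences, and they bound the required sample size. For more states
they conjectured that three families of inequalities suffice. Liu (2026)
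refuted the conjecture with a three-state example, and left open whether a
substantive fourth condition on the primitives makes the list necessary and
sufficient.

Our main result, Theorem~\ref{thm:main}, is that no such condition can be
computable. To each Turing machine we attach two finite experiments of bounded
size that meet every hypothesis of the conjecture. If the machine halts, the
first dominates the second in large samples. If it does not, dominance fails at
every sample size. No unbounded likelihood ratio, zero probability, or
irrational number is involved.

The mechanism has three parts. First, signals are placed on the face
$r_1r_2=1$ of likelihood-ratio space, where prime factorization separates the
terms of an $n$-fold product. This reduces dominance to a question about ties:
must a decision maker who has a common optimal action on certain sets of
signals also have one on another given set? Second, the sets are chosen so that
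the only possible exception is a value function that grows linearly along a
geometric family of signals. The payoff of a fixed action is a sum of
exponentials along the same family. The exception therefore exists exactly when
an inequality $z_1+E(z)\ge0$ holds on all of $\Z^k$, where $E$ is a sum of
exponentials. Third, inequalities of this form encode Hilbert's tenth problem.
The body of the paper defines the experiments and derives the main theorem. The
three parts are proved in Appendices~\ref{app:face}--\ref{app:arith}.

\subsection*{Relation to the many-state conjecture}

The strongest published sufficient condition that we know of for positive
finite experiments is due to Farooq, Fritz, Haapasalo, and Tomamichel (2024,
Theorem~19). It requires strict inequalities between multivariate R\'enyi
divergences and their limits, including the tropical ones. The corresponding
weak inequalities are necessary. Verhagen, Tomamichel, and Haapasalo (2024)
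treat other support patterns, and Haapasalo (2026) treats continuous signals.
These results leave open the pairs at which some inequality is a tie. The
conjecture of Mu et al.\ reaches such pairs, because its genericity hypothesis
excludes ties only for likelihood ratios of two states. Counterexamples are
given by Liu (2026) and by Balsubramani (2026, Proposition~D.1). We show that
the halting problem sits inside this remaining class.

Several ideas are borrowed. The equality face, the arithmetic--geometric mean
functional that exposes its points, and the use of prime factors on it come
from Liu. The identity $(1+v)(1-v+v^2)=1+v^3$ is a standard example in the
theory of eventual positivity of polynomials; see Handelman (1986). Decision
problems involving powers of two bases are studied by Hieronymi and Schulz
(2022) and by Karimov, Luca, Nieuwveld, Ouaknine, and Worrell (2024). The latter
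also combine Baker's and Kronecker's theorems, to prove a decidability result.
We need undecidability for one inequality of a special form, and we prove it
directly.

\section{Experiments and the product family}\label{sec:family}

Let $I$ be a finite set of states, and let $\Gamma_I=\Q_{>0}^I$ be a group under
coordinatewise multiplication. We view $a\in\Gamma_I$ as the vector of
likelihoods of one signal, so that $ab$ describes two independent signals. The
group algebra $\Q[\Gamma_I]$ consists of the finite sums $A=\sum_aA(a)[a]$, with
$[a][b]=[ab]$. The points with $A(a)\ne0$ are the \emph{atoms} of $A$. The
inequality $A\ge B$ and the absolute value $|A|$ are taken coefficientwise. The
\emph{mass} $\mass(A)=\sum_aA(a)a\in\Q^I$ is additive and multiplicative.

A \emph{value function} on a finite-dimensional real vector space is a maximum
$\varphi$ of finitely many linear functionals. An \emph{action} of $\varphi$ is
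a linear functional $\ell\le\varphi$. It is \emph{optimal} at $a$ if
$\ell(a)=\varphi(a)$. We call $\varphi$ \emph{flat} on a finite set $S$ if one
action is optimal at every point of $S$. An action optimal at $\sum_{a\in S}a$
shows that
\begin{equation}
\sum_{a\in S}\varphi(a)\ge\varphi\Bigl(\sum_{a\in S}a\Bigr),
\quad\text{with equality if and only if $\varphi$ is flat on $S$.}
\label{eq:flat}
\end{equation}
In particular, flatness on $S$ depends only on the restriction of $\varphi$ to
the span of $S$.

Put $\pair\varphi A=\sum_aA(a)\varphi(a)$. Write $A\succeq0$ if
$\pair\varphi A\ge0$ for every value function $\varphi$ on $\R^I$, and
$A\succeq B$ if $A-B\succeq0$. Linear $\varphi$ show that $A\succeq0$ implies
$\mass(A)=0$. Since $x\mapsto\varphi(bx)$ is again a value function,
\begin{equation}
A\succeq0\ \text{ and }\ B\ge0\quad\Longrightarrow\quad BA\succeq0.
\label{eq:module}
\end{equation}
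For finite $S\subset\Gamma_I$, the \emph{pooling gap}
\[
\delta(S)=\sum_{a\in S}[a]-\Bigl[\sum_{a\in S}a\Bigr]
\]
satisfies $\delta(S)\succeq0$ by \eqref{eq:flat}. Adding a state that copies an
existing coordinate gives an embedding of group algebras. It preserves and
reflects $\succeq$, since value functions can be restricted to, and extended
from, a subspace.

A nonzero $A\ge0$ defines an experiment $\widehat A$. Its signals are the atoms
of $A$, and
\[
\widehat A_i(a)=A(a)\,a_i/\mass(A)_i .
\]
The experiments $\widehat A\otimes\widehat B$ and $\widehat{AB}$ are Blackwell
equivalent, because the second only merges signals with proportional
likelihoods. Blackwell's theorem (1953) says that $P\succeqB Q$ if and only if
$\sum_x\varphi(P(x))\ge\sum_y\varphi(Q(y))$ for every value function, where
$P(x)=(P_i(x))_{i\in I}$. Thus, for nonzero $A,B\ge0$ of equal mass,
\begin{equation}
\widehat A^{\otimes n}\succeqB\widehat B^{\otimes n}
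\quad\Longleftrightarrow\quad A^n\succeq B^n.
\label{eq:dictionary}
\end{equation}

We now define the experiments to be compared. Let $I=\{0,\ldots,d-1\}$ with
$d\ge3$, and $J=I\setminus\{1,2\}$. A \emph{seed} on $J$ is a triple
$(R,\gamma,\sigma)$ in $\Q[\Gamma_J]$ with
\[
R\ge0,\qquad R\ne0,\qquad\gamma\succeq0,\qquad\sigma\succeq0.
\]
Embed it in $\Q[\Gamma_I]$ by copying coordinate $0$ into coordinates $1$ and
$2$. Let $\lambda(\rho)\in\Gamma_I$ equal $1$ on $J$, $\rho$ in state $1$, and
$1/\rho$ in state $2$. Put
\[
v=[\lambda(2)],\qquad t=[\lambda(3)],\qquad s=[\lambda(5)],\qquad h=1-v+v^2,
\]
and define
\begin{equation}
\begin{aligned}
\Delta&=s\,(t\,h\,\sigma+v\,\gamma),& B&=tR+(1+v+v^2)\,|\Delta|,\\
\sQ_\circ&=R+(1+v)B,& \sP_\circ&=\sQ_\circ+\Delta.
\end{aligned}
\label{eq:on-face}
\end{equation}
Both $\sP_\circ$ and $\sQ_\circ$ are nonnegative, because $B\ge|\Delta|$. All
their atoms lie on the \emph{equality face} $a_1a_2=a_0^2$.

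Further signals, off the face, will make the pair generic. Choose a set
$\Omega\subset\Gamma_I$ of at most $d^2$ points such that
\begin{enumerate}[label=(\alph*)]
\item $b_1b_2>b_0^2$ for every $b\in\Omega$;
\item $\Omega$ spans $\R^I$; and
\item for all $i\ne j$, some $b\in\Omega$ has $b_i/b_j>a_i/a_j$ for every atom
$a$ of $\sQ_\circ$.
\end{enumerate}
Such a set exists, and can be found by search, because the region in (a) is open
and every ratio $b_i/b_j$ is unbounded on it. That region is a convex cone, so
it also contains $\bar b=\sum_{b\in\Omega}b$. Finally, let
\begin{equation}
\sP=\sP_\circ+(1+v)\sum_{b\in\Omega}[b],\qquad
\sQ=\sQ_\circ+(1+v)[\bar b],\qquad
P=\widehat\sP,\qquad Q=\widehat\sQ.
\label{eq:experiments}
\end{equation}
With $\omega=\delta(\Omega)$ we have
\begin{equation}
\sP-\sQ=s\,t\,h\,\sigma+s\,v\,\gamma+(1+v)\,\omega.
\label{eq:difference}
\end{equation}
The masses of $\sP$ and $\sQ$ are therefore equal, and \eqref{eq:dictionary}
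applies to them.

\section{The many-state MGF conditions}

For a strictly positive experiment $E$, a state $i$, and
$u\in\R^{I\setminus\{i\}}$, let
\[
M_E^i(u)=\sum_xE_i(x)\prod_{j\ne i}\Bigl(\frac{E_i(x)}{E_j(x)}\Bigr)^{u_j}.
\]
The conditions of Mu et al.\ (2021, Appendix~K), in the strict form used by Liu,
are the following. For every state $i$,
\begin{enumerate}[label=(C\arabic*)]
\item $M_P^i(u)>M_Q^i(u)$ whenever $u\ge0$ and $u\ne0$;
\item $M_P^i(-u)<M_Q^i(-u)$ whenever $u\ge0$ and $0<\sum_ju_j<1$;
\item $\KL(P_i\Vert P_j)>\KL(Q_i\Vert Q_j)$ for every $j\ne i$.
\end{enumerate}
A pair is \emph{generic} if, for all $i\ne j$, the maxima of $P_i/P_j$ and
$Q_i/Q_j$ differ, and so do their minima. We call a pair of finite experiments
\emph{admissible} if its probabilities are strictly positive rationals, it is
generic, and it satisfies (C1)--(C3). The conjecture predicts dominance in large
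samples for every admissible pair.

Let $T=\widehat{1+v}$. This is the two-signal experiment with
\[
T_1=(1/3,2/3),\qquad T_2=(2/3,1/3),\qquad T_i=(1/2,1/2)\quad(i\in J).
\]

\begin{proposition}[The conditions hold for every seed]\label{prop:mgf}
The pair in \eqref{eq:experiments} is admissible, and
$T\otimes P\succeqB T\otimes Q$.
\end{proposition}

\begin{proof}
Positivity and rationality are clear. By \eqref{eq:module},
\eqref{eq:difference}, and $(1+v)h=1+v^3$,
\begin{equation}
(1+v)(\sP-\sQ)=st(1+v^3)\sigma+sv(1+v)\gamma+(1+v)^2\omega\succeq\omega\succeq0.
\label{eq:catalyst}
\end{equation}
This gives $T\otimes P\succeqB T\otimes Q$.

Let $f$ be convex, real-analytic, homogeneous of degree one, and not linear on
$\R_{>0}^I$. On any finite set, $f$ agrees with a maximum of tangent
functionals, so it may be tested against \eqref{eq:catalyst}. If
$\pair f\omega=0$, the tangent functional at $\bar b$ agrees with $f$ on
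$\Omega$, and hence on the convex cone that $\Omega$ generates. This cone has an
interior point, so $f$ would be linear. Thus $\pair f\omega>0$. The hypotheses
on $f$ survive a rescaling of the coordinates. It follows that the sum of $f$
over the likelihood vectors of $T\otimes P$ strictly exceeds the corresponding
sum for $T\otimes Q$. Take $f(x)$ to be, in turn,
\[
x_i\prod_{j\ne i}(x_i/x_j)^{u_j},\qquad
-\,x_i\prod_{j\ne i}(x_j/x_i)^{u_j},\qquad
x_i\log(x_i/x_j),
\]
with $u$ as in (C1) and (C2), respectively. We obtain (C1)--(C3) for
$T\otimes P$ and $T\otimes Q$. The MGFs multiply and the KL divergences add
under products, so $T$ cancels.

For genericity, fix $i\ne j$ and consider the ratio $a_i/a_j$. The atoms of
$\sP$ include $\Omega$ and $\lambda(2)\Omega$. By (c), one of them has a larger
ratio than every atom of $\sQ_\circ$. The ratio at $\bar b$ is an average, with
positive weights, of the ratios on $\Omega$. These are not all equal, by (b), so
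the average is below their maximum. The same applies to $\lambda(2)\bar b$ and
$\lambda(2)\Omega$. Since the masses agree, $\max P_i/P_j>\max Q_i/Q_j$.
Exchanging $i$ and $j$ treats the minima.
\end{proof}

\section{Main theorem and the fourth condition}

\begin{theorem}[Undecidability of large-sample dominance]\label{thm:main}
There is an integer $d_0$ with the following property. For every $d\ge d_0$, an
algorithm assigns to each Turing machine $\nu$ an admissible pair $(P,Q)$ on $d$
states, with a number of signals bounded in terms of $d$ alone, such that
$T\otimes P\succeqB T\otimes Q$ and
\begin{enumerate}[label=(\roman*)]
\item if $\nu$ halts, then $P^{\otimes n}\succeqB Q^{\otimes n}$ for all
sufficiently large $n$;
\item if $\nu$ does not halt, then $P^{\otimes n}\not\succeqB Q^{\otimes n}$ for
every $n\ge1$.
\end{enumerate}
Consequently, for rational finite experiments on $d$ states, dominance in large
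samples is complete among the recursively enumerable problems. The same is true
of dominance at some sample size.
\end{theorem}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem (Matiyasevich, 1993), there
is a fixed integer polynomial $g(\nu,\xi_1,\ldots,\xi_m)$ such that machine
$\nu$ halts exactly when $g(\nu,\cdot)$ has a zero in $\Z^m$.
Theorem~\ref{thm:arith} converts $g(\nu,\cdot)$ into a function
\[
F(z)=z_1+\sum_{\chi\in X}c_\chi\,\chi(z),\qquad z\in\Z^k,
\]
which has $F(0)>0$ and takes a negative value exactly when $\nu$ halts. Here $X$
is a finite set of homomorphisms $\Z^k\to\Q_{>0}$, and only the rational
coefficients $c_\chi$ depend on $\nu$.

Theorem~\ref{thm:seed} converts $F$ into a seed $(R,\gamma,\sigma)$ with a fixed
number of states and boundedly many atoms. The relation
$R^N(N\gamma-\sigma)\succeq0$ holds for all large $N$ if $\nu$ halts, and for no
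$N\ge0$ otherwise. Let $d_0$ be the number of states of the seed plus two. For
$d>d_0$, add copies of one coordinate to the seed. Form the pair
\eqref{eq:experiments}. Proposition~\ref{prop:mgf} shows that it is admissible
and is ranked after adding $T$. Theorem~\ref{thm:criterion} gives (i) and (ii).

For a given $n$, dominance is a rational linear program, so dominance at some
sample size is recursively enumerable. The set of dominating sample sizes is
closed under addition, by tensoring kernels. It therefore contains all large
integers exactly when it contains two consecutive ones. Hence dominance in large
samples is also recursively enumerable.
\end{proof}

\begin{remark}[Additive measures of information]
Every pair in the theorem satisfies $T\otimes P\succeqB T\otimes Q$. Thus every
real-valued measure of information that is additive and Blackwell monotone ranks
$P$ weakly above $Q$, whether or not the machine halts.
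\end{remark}

\begin{corollary}[No computable fourth condition]\label{cor:fourth}
Fix $d\ge d_0$ and consider admissible pairs on $d$ states.
\begin{enumerate}[label=(\roman*)]
\item No algorithm terminates on exactly those admissible pairs for which
dominance in large samples fails. In particular, dominance is not equivalent to
(C1)--(C3) together with a decidable condition. Nor is it equivalent to
(C1)--(C3) together with inequalities $G_j(P,Q)\ge0$, $j=1,2,\ldots$, where the
real numbers $G_j(P,Q)$ are computable uniformly in $j$, $P$, and $Q$.
\item For every computable function $\beta$ of the two probability matrices,
there is an admissible pair for which $P$ dominates $Q$ in large samples but
$P^{\otimes n}\not\succeqB Q^{\otimes n}$ for all $1\le n\le\beta(P,Q)$.
\item If ZFC is consistent, there is an admissible pair for which dominance
fails at every sample size but ZFC does not prove this.
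\end{enumerate}
\end{corollary}

\begin{proof}
The set of nonhalting machines is not recursively enumerable. An algorithm as in
(i) would enumerate it. A decidable condition would supply such an algorithm,
and so would a search for $j$ with $G_j(P,Q)<0$. If (ii) failed, the linear
programs for $n\le\beta(P,Q)$ would decide halting. For (iii), note that ZFC can
verify dominance at a given sample size whenever it holds. If ZFC is consistent,
the machines for which it proves failure at every sample size therefore form a
recursively enumerable set of nonhalting machines. This set must omit some
nonhalting machine.
\end{proof}

\appendix

\section{The equality face and an exact sample-size criterion}\label{app:face}

The purpose of \eqref{eq:on-face} is to make all but one part of
$\sP^n-\sQ^n$ favor the source. The remaining part sits at a single point of the
curve $r_1r_2=1$, where $r_j=a_j/a_0$. It cannot be compensated from any other
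point.

\begin{theorem}[Exact criterion at each sample size]\label{thm:criterion}
For every seed and every $n\ge1$, the pair in \eqref{eq:experiments} satisfies
\[
P^{\otimes n}\succeqB Q^{\otimes n}
\quad\Longleftrightarrow\quad
R^{n-1}\bigl((n-1)\gamma-\sigma\bigr)\succeq0.
\]
\end{theorem}

\begin{proof}
Put $A=\sP^n-\sQ^n$ and $A_*=nR^{n-1}((n-1)\gamma-\sigma)$. By
\eqref{eq:dictionary}, we must show that $A\succeq0$ if and only if
$A_*\succeq0$.

\emph{Sufficiency.} For $\mathsf X\in\{\sP,\sQ\}$ we have
\begin{equation}
\mathsf X\ge(1+t)R\qquad\text{and}\qquad h(\mathsf X-R)\ge0.
\label{eq:two-bounds}
\end{equation}
Indeed, $\sQ-R$ and $\sP-R-\Delta$ both have the form $(1+v)B'$ with $B'\ge B$.
The first inequality follows from $B\ge tR+|\Delta|$. The second follows from
$h(1+v)B'=(1+v^3)B'\ge B\ge|h\Delta|$.

Let $C_n=\sum_{j=0}^{n-1}\sP^j\sQ^{n-1-j}$, so that $A=C_n(\sP-\sQ)$. The first
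inequality in \eqref{eq:two-bounds} gives
\[
C_n\ge n(1+t)^{n-1}R^{n-1}\ge n(n-1)\,t\,R^{n-1}.
\]
Next, write each factor $\mathsf X$ in $C_n$ as $R+(\mathsf X-R)$ and expand.
Apart from $nR^{n-1}$, every term is a product of nonnegative factors, at least
one of the form $\mathsf X-R$. Such a term stays nonnegative after
multiplication by $h$. Hence
\[
hC_n\ge n\,h\,R^{n-1}\ge-n\,v\,R^{n-1}.
\]
By \eqref{eq:module} and \eqref{eq:difference},
\[
A=st\,(hC_n)\,\sigma+sv\,C_n\gamma+(1+v)C_n\omega\ \succeq\ stv\,A_*.
\]
So $A_*\succeq0$ implies $A\succeq0$.

\emph{Necessity.} Every atom of $\sP$ or $\sQ$ satisfies $a_1a_2\ge a_0^2$. A
product of such atoms lies on the face only if all its factors do. The part of
$A$ on the face is therefore
\[
\sP_\circ^n-\sQ_\circ^n=\Delta\sum_{j=0}^{n-1}\sP_\circ^j\sQ_\circ^{n-1-j}.
\]
Call $a_1/a_0$ the \emph{label} of an atom on the face. Labels multiply. Atoms
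of the seed have label $1$, and $v,t,s$ have labels $2,3,5$. By unique
factorization, the part of $A$ on the face with label $30$ is found by
extracting the terms of degree one in each of $s$, $t$, and $v$. All terms of
$\Delta$ and $|\Delta|$ have degree one in $s$. The part of degree zero in $s$
of either $\sP_\circ$ or $\sQ_\circ$ is $(1+t+tv)R$. The part of degree one in
$s$ of $\sP_\circ^n-\sQ_\circ^n$ is thus
\[
s\,(th\sigma+v\gamma)\;n\,(1+t+tv)^{n-1}R^{n-1}.
\]
The coefficient of $tv$ is $-1$ in $th(1+t+tv)^{n-1}$, and it is $n-1$ in
$v(1+t+tv)^{n-1}$. The part with label $30$ is therefore exactly $stv\,A_*$.

Consider the linear functional $L(x)=x_1/30+30x_2-2x_0$. At each atom $a$ of
$A$,
\[
L(a)\ge2\sqrt{a_1a_2}-2a_0\ge0,
\]
and $L(a)=0$ exactly when $a$ is on the face and has label $30$. Given a value
function $\varphi$ on $\R^J$, define a value function on $\R^I$ by
\[
\Phi(x)=\max\{0,\ \varphi(x_J)+\kappa x_0-\kappa'L(x)\}.
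\]
First choose $\kappa$ so that $\varphi(a_J)+\kappa a_0\ge0$ at all atoms of $A$.
Then choose $\kappa'$ so that $\Phi$ vanishes at those with $L(a)>0$. Since
$\mass(A_*)=0$,
\[
\pair\Phi A=\pair\varphi{A_*}+\kappa\,\mass(A_*)_0=\pair\varphi{A_*}.
\]
So $A\succeq0$ implies $A_*\succeq0$.
\end{proof}

\section{Decision problems with common optimal actions}\label{app:seed}

A \emph{character} of $\Z^k$ will mean a homomorphism $\chi:\Z^k\to\Q_{>0}$. Fix
a finite set $X$ of characters. After enlarging it, assume that it contains the
trivial character $\chi_0$ and the characters $z\mapsto2^{\pm z_j}$,
$1\le j\le k$. For rational coefficients $c_\chi$, put
\[
E(z)=\sum_{\chi\in X}c_\chi\,\chi(z),\qquad F(z)=z_1+E(z).
\]

\begin{theorem}[A seed for an exponential inequality]\label{thm:seed}
From coefficients $c_\chi$ with $F(0)>0$, one can compute a seed
$(R,\gamma,\sigma)$ with the following properties. Its number of states, and a
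bound on its number of atoms, depend only on $k$ and $X$.
\begin{enumerate}[label=(\roman*)]
\item If $F(w)<0$ for some $w\in\Z^k$, then $R^N(N\gamma-\sigma)\succeq0$ for
all large $N$.
\item If $F\ge0$ on $\Z^k$, then $R^N(N\gamma-\sigma)\succeq0$ for no $N\ge0$.
\end{enumerate}
\end{theorem}

We first allow vectors with coordinates of either sign, and restore positivity
at the end. Let $W=\R^X$, with standard basis $(e_\chi)$ and all-ones vector
$\one$. Put $x(z)=(\chi(z))_{\chi\in X}$. The group $\Z^k$ acts on any power
$W^m$: the vector $z\cdot p$ is obtained by multiplying each block of $p$
coordinatewise by $x(z)$. A vector of $W^m$ is \emph{regular} if it is rational
and its first block is strictly positive.

Distinct characters are linearly independent. A linear functional $\ell$ on $W$
can therefore be specified by the function $w\mapsto\ell(x(w))$, which may be
any real combination of the characters in $X$. Define $o$ and $\eta_z$ in this
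way by
\[
o(x(w))=1,\qquad
\eta_z(x(w))=\sum_{j=1}^k\bigl(2^{w_j-z_j}+2^{z_j-w_j}-2\bigr).
\]
The last quantity is zero for $w=z$ and positive for $w\ne z$. Let
$\varepsilon_1,\ldots,\varepsilon_k$ be the standard basis of $\Z^k$, and let
\[
Z_N=\{z\in\Z^k:\ z\ge0,\ z_1+\cdots+z_k\le N\}.
\]

\subsection*{Forcing a linear value along a geometric family}

In $V_0=W\oplus W$, take the regular vectors
\[
u=(\one,0),\qquad y=(\one,\one),\qquad y_\chi=(\one+e_\chi,\one)\quad(\chi\in X),
\]
and put $Y=\{y\}\cup\{y_\chi:\chi\in X\}$. For a value function $\varphi$ on
$V_0$, define
\[
f_\chi(z)=\varphi(z\cdot y_\chi)-\varphi(z\cdot y),\qquad
g(z)=\varphi(z\cdot u)-\sum_\chi f_\chi(z).
\]
Note that $u=\sum_\chi(y_\chi-y)$. If an action $\ell_z$ is optimal throughout
$z\cdot Y$, then
\begin{equation}
f_\chi(z)=\chi(z)\,\ell_z(e_\chi,0),\qquad
g(z)=\varphi(z\cdot u)-\ell_z(z\cdot u)\ge0.
\label{eq:read}
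\end{equation}
This holds for any such action. So when $\varphi$ is flat on $z\cdot Y$, it is
flat on $z\cdot(Y\cup\{u\})$ exactly when $g(z)=0$.

Introduce the model values
\[
f^*_{\chi_0}(z)=z_1-c_{\chi_0},\qquad
f^*_\chi(z)=-c_\chi\quad(\chi\ne\chi_0),\qquad g^*(z)=F(0),
\]
and the rational constants
$\theta_{\chi,j}=\bigl(f^*_\chi(\varepsilon_j)-\chi(\varepsilon_j)f^*_\chi(0)\bigr)/F(0)$.
The \emph{identities at $z$} are the finitely many equations
\begin{equation}
g(z+\varepsilon_j)=g(z),\qquad
f_\chi(z+\varepsilon_j)-\chi(\varepsilon_j)f_\chi(z)=\theta_{\chi,j}\,g(z)
\qquad(1\le j\le k,\ \chi\in X).
\label{eq:identities}
\end{equation}
The model values satisfy them at every $z$. So does every linear $\varphi$, for
which $g=0$ and $f_\chi$ is a multiple of $\chi$. Written out, each identity has
the form
\begin{equation}
\sum_{i=1}^r\alpha_i\,\varphi(z\cdot p_i)=0,
\label{eq:relation}
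\end{equation}
where the $\alpha_i$ are rational and the $p_i$ are regular vectors independent
of $z$. We allow repeated vectors and zero coefficients, so that $r\ge3$ can be
fixed in terms of $X$. Because all linear $\varphi$ satisfy \eqref{eq:relation},
we have $\sum_i\alpha_ip_i=0$.

\begin{lemma}[The inequality as an optimality condition]\label{lem:base}
Call a value function on $V_0$ \emph{$N$-compatible} if, for every $z\in Z_N$,
it is flat on $z\cdot Y$ and satisfies the identities at $z$.
\begin{enumerate}[label=(\roman*)]
\item If $F$ takes a negative value and $N$ is large, every $N$-compatible value
function is flat on $z\cdot(Y\cup\{u\})$ for all $z\in Z_N$.
\item If $F\ge0$ on $\Z^k$, then for every $N\ge0$ some $N$-compatible value
function is not flat on $Y\cup\{u\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $F(w)<0$, and take $N$ so large that $w$ is a difference of two points
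of $Z_N$. Let $\varphi$ be $N$-compatible, with common optimal actions $\ell_z$.
By \eqref{eq:read} and \eqref{eq:identities}, $g$ is constant on $Z_N$, with
value $\mu F(0)$ for some $\mu\ge0$. The function $f_\chi-\mu f^*_\chi$ is then
multiplied by $\chi(\varepsilon_j)$ under a step $\varepsilon_j$. Hence
$f_\chi=\beta_\chi\chi+\mu f^*_\chi$ on $Z_N$, for some constant $\beta_\chi$.
For $z,z'\in Z_N$ we obtain
\begin{align*}
\varphi(z'\cdot u)&=g(z')+\sum_\chi f_\chi(z')
 =\sum_\chi\beta_\chi\chi(z')+\mu z'_1,\\
\ell_z(z'\cdot u)&=\sum_\chi\chi(z'-z)f_\chi(z)
 =\sum_\chi\beta_\chi\chi(z')+\mu\bigl(z_1-E(z'-z)\bigr).
\end{align*}
Since $\ell_z\le\varphi$, subtraction gives $\mu F(z'-z)\ge0$. Taking $z'-z=w$
forces $\mu=0$. Thus $g=0$ on $Z_N$.

(ii) For $z\in Z_{N+1}$ and a constant $K$, define linear functionals on $V_0$ by
\begin{align*}
\ell_z(x(w),0)&=z_1-E(w-z),& \ell_z(0,\cdot)&=-K\eta_z,\\
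\ell'_z(x(w),0)&=z_1+1-2^{z_1-w_1},& \ell'_z(0,\cdot)&=-Ko.
\end{align*}
Let $\varphi$ be the maximum of all of them. For $w\in Z_{N+1}$,
\[
\ell_z(w\cdot u)=w_1-F(w-z)\le w_1,\qquad
\ell'_z(w\cdot u)\le w_1=\ell'_w(w\cdot u).
\]
The second inequality uses $1-2^{-j}\le j$ for all integers $j$. Hence
$\varphi(w\cdot u)=w_1$.

The points of $z\cdot Y$ have second block $x(z)$. At those points $\ell_z$ does
not depend on $K$, while every other listed functional tends to $-\infty$ as
$K\to\infty$. For large $K$, therefore, $\ell_z$ is optimal throughout
$z\cdot Y$ for each $z\in Z_{N+1}$. Now \eqref{eq:read} gives $f_\chi=f^*_\chi$
and $g=F(0)$ on $Z_{N+1}$. So $\varphi$ is $N$-compatible, and $g(0)>0$.
\end{proof}

\subsection*{Enforcing an identity by flatness}

The next lemma replaces an identity by flatness requirements on additional
signals. It imposes no other restriction on the original value function.

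\begin{lemma}[Extension]\label{lem:extension}
Let $V=W^m$ and $r\ge3$. Let $p_1,\ldots,p_r\in V$ be regular, and let
$\alpha_1,\ldots,\alpha_r\in\Q$ satisfy $\sum_i\alpha_ip_i=0$. One can compute
sets $S_1,\ldots,S_r$, each consisting of five regular vectors of
$V'=V\oplus W^{r+1}$, with the following property. For every finite
$Z\subset\Z^k$, a value function $\varphi$ on $V$ satisfies \eqref{eq:relation}
at all $z\in Z$ if and only if it is the restriction of a value function on $V'$
that is flat on $z\cdot S_i$ for all $z\in Z$ and all $i$.
\end{lemma}

\begin{proof}
Number the new blocks $0,1,\ldots,r$, and let $\one_j$ be the all-ones vector of
block $j$. Put $q_i=\sum_{j\le i}\alpha_jp_j$, so that $q_r=0$. For
$1\le i\le r$, define
\[
b_i=\beta+\one_i,\qquad a_i=b_i+\one_0+q_i,
\]
where $\beta\in V$ is rational with first block large enough to make these
vectors regular. Write $i^-=i-1$ for $i>1$, and $1^-=r$. Let
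\[
S_i=\{p_i,\ a_{i^-},\ b_{i^-},\ a_i,\ b_i\}.
\]
These points satisfy $(a_i-b_i)-(a_{i^-}-b_{i^-})=\alpha_ip_i$.

Suppose that an extension $\varphi'$ is flat on each $z\cdot S_i$. Applying a
common optimal action to this linear relation gives
\[
\bigl(\varphi'(z\cdot a_i)-\varphi'(z\cdot b_i)\bigr)
-\bigl(\varphi'(z\cdot a_{i^-})-\varphi'(z\cdot b_{i^-})\bigr)
=\alpha_i\,\varphi(z\cdot p_i).
\]
Summing over $i$ yields \eqref{eq:relation}.

Conversely, assume \eqref{eq:relation} on $Z$. Put
$A_i(z)=\sum_{j\le i}\alpha_j\varphi(z\cdot p_j)$, so that $A_r(z)=0$. For each
$z\in Z$ and each $i$, choose an action $\ell$ of $\varphi$ that is optimal at
$z\cdot p_i$. Extend it to a functional $\ell_{z,i}$ on $V'$ by using
\[
\begin{cases}
\bigl(A_i(z)-\ell(z\cdot q_i)\bigr)\,o&\text{on block }0,\\
-\ell(z\cdot\beta)\,o-K\eta_z&\text{on blocks }i^-\text{ and }i,\\
-Ko&\text{on the other new blocks.}
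\end{cases}
\]
Since $\ell(z\cdot p_i)=\varphi(z\cdot p_i)$, we have
\begin{equation}
\ell_{z,i}(z\cdot b_j)=0,\qquad\ell_{z,i}(z\cdot a_j)=A_j(z)
\qquad\text{for }j\in\{i^-,i\}.
\label{eq:assigned}
\end{equation}
At $z'\cdot a_j$ and $z'\cdot b_j$ with $z'\ne z$ or $j\notin\{i^-,i\}$, the
value of $\ell_{z,i}$ tends to $-\infty$ as $K\to\infty$. Also take a finite
list of functionals whose maximum is $\varphi$. Extend each by zero on block $0$
and by $-Ko$ on blocks $1,\ldots,r$. These extensions tend to $-\infty$ at every
$z'\cdot a_j$ and $z'\cdot b_j$.

Let $\varphi'$ be the maximum of all the extended functionals. Its restriction
to $V$ is $\varphi$. Because $Z$ is finite, for large $K$ we have
$\varphi'(z\cdot b_j)=0$ and $\varphi'(z\cdot a_j)=A_j(z)$ for all $z\in Z$ and
all $j$. By \eqref{eq:assigned}, $\ell_{z,i}$ is optimal throughout
$z\cdot S_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seed}]
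Starting from $V_0$, apply Lemma~\ref{lem:extension} once for each identity in
\eqref{eq:identities}. We obtain a space $V=W^m$ and a finite family
$\mathcal S$, consisting of $Y$ and all the new five-point sets. Each extension
preserves the values on the previous space, and hence the earlier flatness
conditions. For every $N$, therefore, the $N$-compatible value functions on
$V_0$ are exactly the restrictions of the value functions on $V$ that are flat
on $z\cdot S$ for all $z\in Z_N$ and $S\in\mathcal S$. Both $m$ and
$|\mathcal S|$ depend only on $k$ and $X$.

For rational $\kappa>0$, the linear automorphism
\[
(x^1,x^2,\ldots,x^m)\longmapsto(x^1,\ x^1+\kappa x^2,\ \ldots,\ x^1+\kappa x^m)
\]
commutes with the action of $\Z^k$ and permutes the value functions on $V$. For
small $\kappa$, it sends $u$ and all points of the sets in $\mathcal S$ to
strictly positive vectors, because they are regular. Replace these vectors by
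their images. They now belong to $\Gamma_J$, where $J=\{1,\ldots,m\}\times X$;
any element of $J$ may serve as state $0$. The action of $z$ is multiplication
by $\bar x(z)=(x(z),\ldots,x(z))\in\Gamma_J$. Define
\[
R=1+\sum_{j=1}^k[\bar x(\varepsilon_j)],\qquad
\gamma=\sum_{S\in\mathcal S}\delta(S),\qquad
\sigma=\delta(Y\cup\{u\}).
\]
The atoms of $R^N$ are the points $\bar x(z)$ with $z\in Z_N$, and their
coefficients are positive. By \eqref{eq:flat}, $\pair\varphi{R^N\gamma}=0$
exactly when $\varphi$ is flat on $z\cdot S$ for all $z\in Z_N$ and
$S\in\mathcal S$. The analogous statement holds for $\sigma$.

If $F\ge0$, Lemma~\ref{lem:base}(ii) gives, for each $N$, a value function with
\[
\pair\varphi{R^N\gamma}=0<\pair\varphi{R^N\sigma}.
\]
This proves (ii).

If $F$ takes a negative value, Lemma~\ref{lem:base}(i) gives an $N_0$ such that
$\pair\varphi{R^{N_0}\gamma}=0$ implies $\pair\varphi{R^{N_0}\sigma}=0$. Let
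$\mathcal A$ be a finite set containing the atoms of $R^{N_0}\gamma$ and
$R^{N_0}\sigma$. The restrictions of value functions to $\mathcal A$ are the
vectors $(\phi_a)_{a\in\mathcal A}$ for which there are linear functionals
$\ell_a$ with
\[
\ell_a(a)=\phi_a,\qquad\ell_a(b)\le\phi_b\qquad(a,b\in\mathcal A).
\]
They form a projection of a polyhedral cone, and hence a finitely generated
cone. On each generator both pairings are nonnegative, and the one with
$R^{N_0}\sigma$ vanishes whenever the one with $R^{N_0}\gamma$ does. So
$R^{N_0}(K\gamma-\sigma)\succeq0$ for some positive integer $K$. By
\eqref{eq:module}, $R^N(N\gamma-\sigma)\succeq0$ for every
$N\ge\max\{N_0,K\}$. This proves (i).
\end{proof}

\section{The arithmetic obstruction}\label{app:arith}

The notation of this appendix is independent of the preceding constructions.

\begin{theorem}[One linear term suffices]\label{thm:arith}
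Fix $m,D\ge1$ and put $k=4m+5$. There is a finite set $X$ of characters of
$\Z^k$ with the following property. From any $g\in\Z[\xi_1,\ldots,\xi_m]$ of
degree at most $D$, one can compute rational coefficients $c_\chi$ such that
\[
F(z)=z_1+\sum_{\chi\in X}c_\chi\,\chi(z)
\]
has $F(0)>0$, and takes a negative value on $\Z^k$ if and only if $g$ has a zero
in $\Z^m$.
\end{theorem}

When $2^a3^b$ is close to $1$, a Taylor polynomial recovers $a\log2+b\log3$ from
it with high accuracy. The linear term $z_1$ will bound the exponents by a fixed
power of the inverse of that accuracy. In this range, an approximate quadratic
relation among the logarithms must be exact.

\subsection*{Two Diophantine estimates}

Put $\tau=\log3/\log2$, which is transcendental by the Gelfond--Schneider
theorem. The height of an algebraic number is the largest absolute value of a
coefficient of its minimal polynomial over $\Z$. We use the following special
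case of Baker (1975, Theorem~3.1). There is an effectively computable positive
integer $C_0$ such that
\begin{equation}
|\log3-\beta\log2|>B^{-C_0}
\label{eq:baker}
\end{equation}
for every algebraic number $\beta$ of degree at most $2$ and height at most $B$,
where $B\ge2$. Set $C=2C_0+2$ and $r=6C+13$.

\begin{lemma}[Separation]\label{lem:separation}
If $\Psi$ is a nonzero binary quadratic form whose coefficients are integers of
absolute value at most $B$, where $B\ge2$, then
$|\Psi(\log2,\log3)|\ge B^{-C}$.
\end{lemma}

\begin{proof}
The polynomial $\Psi(1,\cdot)$ is nonzero and has at most two roots. Each root
has degree at most $2$ and height at most $B$. By \eqref{eq:baker}, each is at
distance at least $B^{-C_0}$ from $\tau$. The leading coefficient is a nonzero
integer, so $|\Psi(1,\tau)|\ge B^{-2C_0}$. Multiply by
$(\log2)^2>1/4\ge B^{-2}$.
\end{proof}

Write $\|x\|$ for the distance from $x$ to the nearest integer. The next lemma
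is a quantitative form of Kronecker's theorem. Its proof is the classical kernel
argument, as in Bohr and Jessen (1932).

\begin{lemma}[Approximation]\label{lem:approximation}
For every sufficiently large integer $H$ and all $\alpha,\beta\in\R$, there is
an integer $q$ with $1\le q\le H^{r-1}$ such that $\|q\tau-\alpha\|\le H^{-2}$
and $\|q/\tau-\beta\|\le H^{-2}$.
\end{lemma}

\begin{proof}
Put $J=H^5$ and $N=(3J)^{C+2}$. Then $N\le H^{r-1}$ for $H\ge3$. Let $j,j'$ be
integers of absolute value at most $J$, not both zero, and let $l$ be the
integer nearest to $j\tau+j'/\tau$. Then $|l|\le3J$. Since $\log2\log3<1$,
Lemma~\ref{lem:separation} gives
\[
\|j\tau+j'/\tau\|
=\frac{|j(\log3)^2-l\log2\log3+j'(\log2)^2|}{\log2\log3}\ge(3J)^{-C}.
\]
The function $\psi(x,y)=(\cos\pi x\cos\pi y)^{2J}$ is a trigonometric polynomial
with frequencies $|j|,|j'|\le J$. Its coefficients are nonnegative and sum to
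one. The constant coefficient is at least $(2J+1)^{-2}\ge(3J)^{-2}$. Using
$|\sum_{q=1}^Ne^{2\pi iqx}|\le1/(2\|x\|)$, we find
\[
\frac1N\sum_{q=1}^N\psi(q\tau-\alpha,\ q/\tau-\beta)
\ge(3J)^{-2}-\frac{(3J)^C}{2N}=\frac1{18H^{10}}.
\]
If $\max\{\|x\|,\|y\|\}>H^{-2}$, then
$\psi(x,y)\le(1-4H^{-4})^J\le e^{-4H}$. For large $H$ this is below the average,
so some $q\le N$ has the required properties.
\end{proof}

\subsection*{The inequality}

\begin{proof}[Proof of Theorem~\ref{thm:arith}]
Let $G(\xi_0,\ldots,\xi_m)=\xi_0^D\,g(\xi_1/\xi_0,\ldots,\xi_m/\xi_0)$. Let
$|g|_1$ be the sum of the absolute values of the coefficients of $g$. Put
\[
K=3rCD+1,\qquad H_0=5+D|g|_1,\qquad
\mathcal L(U)=\sum_{j=1}^K\frac{(-1)^{j-1}}j(U-1)^j.
\]
Name the coordinates of $z\in\Z^k$ as
\[
z_1,\ c,\ q,\ p,\ p',\qquad a_i,\ b_i,\ a'_i,\ b'_i\quad(1\le i\le m),
\]
and define
\[
H=2^c,\qquad(a_0,b_0)=(1-2q,\ 2p+1),\qquad(a'_0,b'_0)=(2p'+1,\ 2q).
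\]
Then
\begin{equation}
a_0+b'_0=1,\qquad a_0b'_0-b_0a'_0\ \text{ is odd}.
\label{eq:primitive}
\end{equation}
For $0\le i\le m$, put $U_i=2^{a_i}3^{b_i}$, $\Lambda_i=\log U_i$, and
$L_i=\mathcal L(U_i)$. Define $U'_i,\Lambda'_i,L'_i$ in the same way from
$a'_i,b'_i$. Let $e$ range over the $4(m+1)$ exponents $a_i,b_i,a'_i,b'_i$, and
set
\begin{align*}
\Pi={}&\frac{H_0}H+\sum_e\bigl(2^{e-z_1}+2^{-e-z_1}\bigr)
+H^2\sum_{i=0}^m\bigl((U_i-1)^2+(U'_i-1)^2\bigr)\\
&+H^{2K}\Bigl(G(L_0,\ldots,L_m)^2+\sum_{i=1}^m(L_iL'_0-L'_iL_0)^2\Bigr).
\end{align*}
The required function is
\begin{equation}
F(z)=z_1+2^{-z_1}+H^r(\Pi-1).
\label{eq:F}
\end{equation}
On expansion, $F(z)-z_1$ is a rational combination of characters. Those that can
occur lie in a finite set determined by $m$ and $D$. At $z=0$ we have
$F(0)=\Pi>0$.

\emph{A negative value gives a zero of $g$.} Suppose $F(z)<0$. For every integer
$z_1$ we have $z_1+2^{-z_1}\ge1$. Hence \eqref{eq:F} gives $\Pi<1$ and
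$z_1<H^r$. All terms of $\Pi$ are nonnegative, so each is less than one. Thus
\[
H>H_0,\qquad|e|<z_1<H^r,\qquad|U_i-1|<H^{-1},\qquad|U'_i-1|<H^{-1},
\]
and both $|G(L_0,\ldots,L_m)|$ and $|L_iL'_0-L'_iL_0|$ are less than $H^{-K}$.

The series for the logarithm shows that $|L_i|,|\Lambda_i|\le1$ and
$|L_i-\Lambda_i|\le H^{-K-1}$, and likewise with primes. Replacing each $L$ by
the corresponding $\Lambda$ changes $G$ by at most $D|g|_1H^{-K-1}$. It changes
$L_iL'_0-L'_iL_0$ by at most $4H^{-K-1}$. Both changes are less than $H^{-K}$.
Since $2H^{-K}<H^{1-K}=H^{-3rCD}$, we conclude that
\begin{equation}
|\Lambda_i\Lambda'_0-\Lambda'_i\Lambda_0|<H^{-3rCD}\quad(1\le i\le m),\qquad
|G(\Lambda_0,\ldots,\Lambda_m)|<H^{-3rCD}.
\label{eq:small}
\end{equation}

Consider the integer linear forms $\lambda_i(x,y)=a_ix+b_iy$ and
$\lambda'_i(x,y)=a'_ix+b'_iy$. The quadratic form
$\lambda_i\lambda'_0-\lambda'_i\lambda_0$ has coefficients of absolute value at
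most $4H^{2r}\le H^{3r}$. Its value at $(\log2,\log3)$ is
$\Lambda_i\Lambda'_0-\Lambda'_i\Lambda_0$. By Lemma~\ref{lem:separation} and
\eqref{eq:small}, it is the zero form. By \eqref{eq:primitive}, $\lambda_0$ and
$\lambda'_0$ are linearly independent. Unique factorization in $\Q[x,y]$
therefore gives $\xi_i\in\Q$ with
\[
\lambda_i=\xi_i\lambda_0,\qquad\lambda'_i=\xi_i\lambda'_0.
\]
Moreover, $\xi_i=\xi_i(a_0+b'_0)=a_i+b'_i$ is an integer.

It follows that
$G(\Lambda_0,\ldots,\Lambda_m)=\Lambda_0^D\,g(\xi_1,\ldots,\xi_m)$.
Lemma~\ref{lem:separation}, applied to the nonzero form $\lambda_0^2$, gives
$|\Lambda_0|\ge\Lambda_0^2\ge H^{-3rC}$. By \eqref{eq:small}, the integer
$g(\xi_1,\ldots,\xi_m)$ has absolute value less than one. It is therefore zero.

\emph{A zero of $g$ gives a negative value.} Suppose $g(\xi)=0$ with
$\xi\in\Z^m$, and let $c\to\infty$. Implied constants may depend on $g$ and
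$\xi$. We have
\[
\Lambda'_0=2\log2\,\Bigl(q\tau+\frac12+p'\Bigr),\qquad
\Lambda_0=-2\log3\,\Bigl(\frac q\tau-\frac1{2\tau}-\frac12-p\Bigr).
\]
By Lemma~\ref{lem:approximation}, we can choose integers $q,p,p'$ of size
$O(H^{r-1})$ that make both quantities $O(H^{-2})$. For $1\le i\le m$, put
\[
(a_i,b_i)=\xi_i(a_0,b_0),\qquad(a'_i,b'_i)=\xi_i(a'_0,b'_0),
\]
and take $z_1=H^r/2$.

Every exponent $e$ is $O(H^{r-1})$, so $2^{\pm e-z_1}\to0$. All $U_i-1$ and
$U'_i-1$ are $O(H^{-2})$. Hence all $L_i-\Lambda_i$ and $L'_i-\Lambda'_i$ are
$O(H^{-2K-2})$. The two expressions in \eqref{eq:small} vanish exactly, so
$G(L_0,\ldots,L_m)$ and $L_iL'_0-L'_iL_0$ are $O(H^{-2K-2})$ as well. Every term
of $\Pi$ thus tends to zero. By \eqref{eq:F}, $F(z)=(-1/2+o(1))H^r$, which is
negative for large $c$.
\end{proof}

\section{Scope}

The number $d_0$ can be computed from a universal Diophantine polynomial and
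Baker's constant. It is very large, and we have not tried to reduce it. With two
states, every admissible pair is ranked in large samples by Theorem~1 of Mu et
al. We do not settle decidability for $3\le d<d_0$.

The theorem concerns exact dominance. In every pair that we construct, the
maximum over signals of $E_0^2/(E_1E_2)$ is the same for $E=P$ and $E=Q$. This
tropical tie places the pairs outside the sufficient condition of Farooq et al.
Exact characterizations that are not effective remain possible, such as the
convex-order reformulation recorded by Liu. Corollary~\ref{cor:fourth} shows
that none of them can be turned into a test that always terminates.

Apart from elementary convexity and computability, the proof uses Blackwell's
theorem, the estimate \eqref{eq:baker}, and the
Davis--Putnam--Robinson--Matiyasevich theorem. It has not been checked in a
proof assistant.

\section*{References}
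\begingroup
\small
\raggedright
\begin{itemize}
\item Azrieli (2014), ``Comment on `The Law of Large Demand for Information',''
\textit{Econometrica} 82.
\item Baker (1975), \textit{Transcendental Number Theory}, Cambridge University
Press.
\item Balsubramani (2026), ``All You Need Is Log,''
\url{https://arxiv.org/abs/2606.27349}.
\item Blackwell (1951), ``Comparison of Experiments,'' \textit{Proceedings of the
Second Berkeley Symposium on Mathematical Statistics and Probability}.
\item Blackwell (1953), ``Equivalent Comparisons of Experiments,''
\textit{Annals of Mathematical Statistics} 24,
\url{https://doi.org/10.1214/aoms/1177729032}.
\item Bohr and Jessen (1932), ``One More Proof of Kronecker's Theorem,''
\textit{Journal of the London Mathematical Society} 7.
\item Farooq, Fritz, Haapasalo, and Tomamichel (2024), ``Matrix Majorization in
Large Samples,'' \textit{IEEE Transactions on Information Theory} 70,
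\url{https://arxiv.org/abs/2301.07353}.
\item Haapasalo (2026), ``Multivariate Majorization of Continuous Statistical
Experiments,'' \url{https://arxiv.org/abs/2606.31296}.
\item Handelman (1986), ``Deciding Eventual Positivity of Polynomials,''
\textit{Ergodic Theory and Dynamical Systems} 6.
\item Hieronymi and Schulz (2022), ``A Strong Version of Cobham's Theorem,''
\textit{Proceedings of the 54th ACM Symposium on Theory of Computing}.
\item Karimov, Luca, Nieuwveld, Ouaknine, and Worrell (2024), ``On the
Decidability of Presburger Arithmetic Expanded with Powers,''
\url{https://arxiv.org/abs/2407.05191}.
\item Liu (2026), ``Blackwell Boundaries,''
\url{https://arxiv.org/abs/2609.35062}.
\item Matiyasevich (1993), \textit{Hilbert's Tenth Problem}, MIT Press.
\item Mu, Pomatto, Strack, and Tamuz (2021), ``From Blackwell Dominance in Large
Samples to R\'enyi Divergences and Back Again,'' \textit{Econometrica} 89,
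\url{https://doi.org/10.3982/ECTA17548}.
\item Verhagen, Tomamichel, and Haapasalo (2024), ``Matrix Majorization in Large
Samples with Varying Support Restrictions,''
\url{https://arxiv.org/abs/2407.16581}.
\end{itemize}
\endgroup

\end{document}
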